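# When Heavier Tails Increase Portfolio Credit Risk: Comparison of Elliptical Copulae With Different Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare credit portfolios whose latent variables have elliptical copulas with different generators. The correlation matrix is the same, and so are the default probabilities, which lie below 1/2. Suppose that one scale variable is heavier than the other in the star order. Then the expected shortfall in the lighter model is at most twice that in the heavier one, for every portfolio and every level. The factor cannot be reduced below 3/2. If, in the heavier model, no correlation exceeds the ratio of the two default thresholds concerned, the factor is one and the default indicators are supermodularly ordered. This condition is sharp, and it always holds for equal default probabilities. For t-copulas a weaker condition suffices. Finally, a normal variance mixture has asymptotically the same stop-loss premiums as a t-copula, uniformly over all portfolios with small default probabilities, if and only if its shock has an asymptotically Pareto tail with the same index.

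AMS Mathematics Subject Classification: 60E15, 62H05, 91G40

Keywords: elliptical copula, expected shortfall, portfolio credit risk, star order, supermodular order, tail index

## 1 Introduction

An elliptical copula is specified by a correlation matrix and by the law of a common scale variable. The effect of the first parameter on portfolio risk is well understood. For a fixed generator, larger correlations give a larger vector in the supermodular order, and hence a larger expected shortfall. See Slepian [21], Block and Sampson [6], Müller and Scarsini [15], Ansari and Rüschendorf [2] and, for credit losses, Bastide and Crépey [4].

Elliptical copulas are used in credit risk because of the second parameter. Kostadinov [12] estimates the correlations from Kendall's tau and the tail index $\alpha$ of the scale variable from the joint extremes. This programme rests on two premises:

- A heavier-tailed scale variable makes a portfolio riskier.
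- Among the features of that variable, only $\alpha$ matters.

What is proved in [12] (Lemma 3.1) is that the tail dependence coefficient of a pair decreases in $\alpha$.

For whole portfolios, the evidence for the first premise comes from simulations (Frey et al. [11]) and from large homogeneous one-factor portfolios (Kuhn [13], Schloegl and O'Kane [18]); see also Cossin et al. [9]. The ordering theorems of Cousin and Laurent [10] and of Ansari and Lütkebohmert [1] concern exchangeable portfolios, or defaults that are conditionally independent given one factor. Bassamboo et al. [3] and Tang et al. [22] support the second premise by limit theorems for particular sequences of growing portfolios. To our knowledge, no comparison across generators has been available for general correlation matrices and exposures.

There is an obstacle to such a comparison. Kendall's tau does not depend on the generator, and
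$$\tau(\tilde C)-\tau(C)=4\int(\tilde C-C)\,d(C+\tilde C).$$
So two distinct elliptical copulas with full support and equal correlations are never pointwise ordered. We therefore compare the default indicators and not the copulas. A copula does not change when the scale variable is multiplied by a constant, so we use a scale-free notion of heaviness (see Shaked and Shanthikumar [19], Section 4.B).

**Definition 1.1.** *Let $W,\tilde W$ be positive random variables with quantile functions $Q,\tilde Q$. We write $W\le_*\tilde W$* (star order) *if $\tilde Q/Q$ is nondecreasing on $(0,1)$.*

A constant is smaller than every $W$ in this order. Pareto variables, and the shocks of t-copulas, become larger as the tail index decreases.

We fix the correlation matrix and default probabilities below $1/2$, and ask how the portfolio loss changes when $W$ is replaced by $\tilde W$. Section 2 sets up the model.

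The main result is Theorem 3.2. If $W\le_*\tilde W$, the expected shortfall under $W$ is at most twice that under $\tilde W$. If in addition no correlation exceeds the corresponding ratio of default thresholds under $\tilde W$, then the default indicators increase in the supermodular order. This is a counterpart of Slepian's inequality for the generator. It needs no factor structure, density or moments.

Section 4 shows that the threshold condition is sharp, and that without it the first premise is false. Section 5 gives a weaker condition for t-copulas. Section 6 treats the second premise for normal variance mixtures. As a statement about stop-loss premiums, uniformly over portfolios with small default probabilities, it holds exactly for shocks with asymptotically Pareto tails.

## 2 Model and preliminary results

Let $A$ be an $m\times k$ matrix with unit rows $a_1,\dots,a_m$, and put $\Sigma=AA'=[\rho_{jl}]$. We assume $\rho_{jl}<1$ for $j\ne l$. The latent variables are
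$$X=WY,\qquad Y=AV, \tag{2.1}$$
where $W>0$ is independent of $V$. We consider two settings.

**(S)** $V$ is uniform on the unit sphere of $\mathbb R^k$, $k\ge2$. Then $W$ is the spectral variable of a general elliptical distribution.

**(G)** $V$ is standard normal, and we write $Z$ for $Y$. Then $X$ is a normal variance mixture with common shock $W$, as in the credit model of [12], Section 6. A constant $W$ gives the Gaussian copula, and $W=\sqrt\nu/\chi_\nu$ gives the t-copula with $\nu$ degrees of freedom.

We regard $X_j$ as the negative asset return of credit $j$. Given default probabilities $p_j\in(0,1/2)$, let $q_j>0$ be the unique solution of $P(X_j>q_j)=p_j$. For exposures $e_j\ge0$ put
$$D_j=1_{\{X_j>q_j\}},\qquad L=\sum_{j=1}^m e_jD_j .$$
We identify $D$ with the set of credits in default and write $e(S)=\sum_{j\in S}e_j$.

A tilde refers to the model with scale variable $\tilde W$ and the same $Y$, $p_j$ and $e_j$. In particular $EL=E\tilde L$. We denote the standard normal density, distribution function and tail by $\varphi,\Phi,\bar\Phi$, and put $z_j=\bar\Phi^{-1}(p_j)$.

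**Definition 2.1.** *A function $f$ on the subsets of $\{1,\dots,m\}$ is* supermodular *if, for every $j$, the increment $\Delta_jf(S)=f(S\cup\{j\})-f(S)$ is nondecreasing in $S\not\ni j$. We write $D\le_{sm}\tilde D$ if $Ef(D)\le Ef(\tilde D)$ for all such $f$.*

If $\psi$ is convex, then $S\mapsto\psi(e(S))$ is supermodular. Hence $D\le_{sm}\tilde D$ implies the convex order $L\le_{cx}\tilde L$ for all exposures. This orders the stop-loss premiums $E(L-x)^+$, which are the expected losses of senior tranches. It also orders the expected shortfall at every tail probability $u\in(0,1)$, because (Rockafellar and Uryasev [17])
$$\mathrm{ES}_u(L)=\min_{x\ge0}\{x+u^{-1}E(L-x)^+\}. \tag{2.2}$$

The star order enters through the following relation. Given $p\in(0,1/2)$, with thresholds $q$ and $\tilde q$, write $W\preceq_p\tilde W$ if
$$(Y_1\mid \tilde WY_1>\tilde q)\ \le_{st}\ (Y_1\mid WY_1>q).$$
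In words, a default in the heavier model owes more to the shock and less to the credit's own return.

**Lemma 2.2.** *(1) If $W\le_*\tilde W$, then $W\preceq_p\tilde W$ for every $p\in(0,1/2)$.*

*(2) In setting (G), $W\preceq_p\tilde W$ if and only if $\bar\Phi(q/W)\le_{cx}\bar\Phi(\tilde q/\tilde W)$.*

*(3) In setting (G), if $W\le_*\tilde W$ and $p_j\le p_l$, then $\tilde q_l/\tilde q_j\le q_l/q_j\le1$.*

*Proof.* (1) There is $v_0\in[0,1]$ such that $\tilde Q/\tilde q\le Q/q$ on $(0,v_0)$, with the reverse inequality on $(v_0,1)$. Choose $x_0\in[0,\infty]$ such that $Q/q\le x_0$ on the first interval and $Q/q\ge x_0$ on the second. Then
$$P(\tilde W/\tilde q>x)-P(W/q>x)$$
is nonpositive for $x<x_0$ and nonnegative for $x>x_0$.

With respect to the law of $Y_1$, the two conditional laws have densities $p^{-1}P(\tilde W/\tilde q>1/y)$ and $p^{-1}P(W/q>1/y)$ on $y>0$. Their difference has integral zero and changes sign at most once, from $+$ to $-$. This gives the stochastic order.

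(2) Both variables lie in $(0,1/2)$ and have mean $p$. For $b>0$,
$$E\big(\bar\Phi(q/W)-\bar\Phi(b)\big)^+=P(q/W<Z_1\le b)=p\,P(Z_1\le b\mid WZ_1>q). \tag{2.3}$$
So the two relations consist of the same inequalities.

(3) Put $r=q_l/q_j\le1$. For $t>0$, $\bar\Phi(rt)$ is a concave function of $\bar\Phi(t)$, since $\varphi(rt)/\varphi(t)$ is nondecreasing. By (1) and (2),
$$E\bar\Phi(r\tilde q_j/\tilde W)\le E\bar\Phi(rq_j/W)=p_l.$$
Hence $\tilde q_l\le r\tilde q_j$. □

Part (3) is a special case of the result of Lewis and Thompson [14] on dispersive distributions.

## 3 Comparison methodology

We rank the credits by $Y_j/\tilde q_j$. This is the order in which they default in the heavier model as the shock grows. Ties have probability zero, because the vectors $a_j/\tilde q_j$ are distinct. Let
$$N_j=\{l: Y_l/\tilde q_l>Y_j/\tilde q_j\}$$
be the set of credits ranked before $j$. We use this one ranking in both models.

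In both settings we can write
$$Y_l=\rho_{jl}Y_j+g(Y_j)\,\xi_l,\qquad l\ne j.$$
Here the vector $\xi=\xi^{(j)}$ is independent of $Y_j$ and has the same law as $-\xi$. In setting (G), $g=1$. In setting (S), $g(y)=\sqrt{1-y^2}$ and $\xi_l=a_l\cdot\omega$, with $\omega$ uniform on the unit sphere of $a_j^\perp$. In both cases $y/g(y)$ increases for $y>0$.

On $\{Y_j>0\}$ we thus have $N_j=N_j(Y_j,\xi)$, where
$$N_j(y,\xi)=\Big\{l\ne j:\ \xi_l>c_{jl}\,\frac{y}{g(y)}\Big\},\qquad c_{jl}=\frac{\tilde q_l}{\tilde q_j}-\rho_{jl}. \tag{3.1}$$

**Lemma 3.1.** *(1) For every supermodular $f$, almost surely,*
$$f(D)-f(\emptyset)\le\sum_jD_j\,\Delta_jf(N_j),\qquad f(\tilde D)-f(\emptyset)=\sum_j\tilde D_j\,\Delta_jf(N_j).$$

*(2) If $0<\tilde y\le y$, then*
$$N_j(y,\xi)\subset N_j(\tilde y,\xi)\cup N_j(\tilde y,-\xi).$$
*If moreover $c_{jl}\ge0$ for all $l\neq j$, then $N_j(y,\xi)\subset N_j(\tilde y,\xi)$.*

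*Proof.* (1) Adding the elements of $D$ in the order of their ranks gives
$$f(D)-f(\emptyset)=\sum_jD_j\,\Delta_jf(D\cap N_j).$$
Supermodularity yields the inequality. The same identity holds for $\tilde D$. If $\tilde D_j=1$, then $Y_j/\tilde q_j>1/\tilde W$, so $N_j\subset\tilde D$. This gives the equality.

(2) If $c_{jl}\ge0$, the bound on $\xi_l$ in (3.1) is nondecreasing in $y$. If $c_{jl}<0$, the bound at $\tilde y$ is negative, so either $\xi_l$ or $-\xi_l$ exceeds it. □

The telescoping in (1) is that of the marginal vectors of a convex game (Shapley [20]). For Gaussian vectors and equal thresholds, the monotonicity in (2) also underlies the anti-concentration bounds of Chernozhukov et al. [8].

**Theorem 3.2.** *In setting (S) or (G), let $p_1,\dots,p_m\in(0,1/2)$. Suppose that $W\le_*\tilde W$, or only that $W\preceq_{p_j}\tilde W$ for every $j$.*

*(1) For all exposures, all $x\ge0$ and all $u\in(0,1)$,*
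$$E(L-x)^+\le E(2\tilde L-x)^+,\qquad \mathrm{ES}_u(L)\le2\,\mathrm{ES}_u(\tilde L).$$

*(2) If in addition*
$$\rho_{jl}\le\tilde q_l/\tilde q_j\qquad\text{for all } j\ne l, \tag{3.2}$$
*then $D\le_{sm}\tilde D$. In particular $L\le_{cx}\tilde L$ and $\mathrm{ES}_u(L)\le\mathrm{ES}_u(\tilde L)$ for all exposures and all $u$.*

*Proof.* Fix $j$. The indicators $D_j$ and $\tilde D_j$ depend only on $Y_j$ and the scale variables. Conditioning on either default therefore leaves $\xi^{(j)}$ independent of $Y_j$, with unchanged law.

By $W\preceq_{p_j}\tilde W$ we can construct random variables $0<\tilde y_j\le y_j$, jointly independent of $\xi^{(j)}$, such that $y_j$ has the law of $(Y_j\mid D_j=1)$ and $\tilde y_j$ has the law of $(Y_j\mid\tilde D_j=1)$. For supermodular $f$ and $\tilde f$, Lemma 3.1 (1) gives
$$Ef(D)-f(\emptyset)\le\sum_jp_j\,E\,\Delta_jf\big(N_j(y_j,\xi^{(j)})\big), \tag{3.3}$$
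$$E\tilde f(\tilde D)-\tilde f(\emptyset)=\sum_jp_j\,E\,\Delta_j\tilde f\big(N_j(\tilde y_j,\xi^{(j)})\big). \tag{3.4}$$

To prove (2), take $\tilde f=f$. Condition (3.2) says that all $c_{jl}\ge0$. By Lemma 3.1 (2), each term of (3.3) is at most the corresponding term of (3.4).

To prove (1), take $f(S)=(e(S)-x)^+$ and $\tilde f(S)=(2e(S)-x)^+$. Both vanish at $\emptyset$, and
$$\Delta_jf(S)=\int_0^{e_j}1_{\{e(S)+t>x\}}\,dt,\qquad \Delta_j\tilde f(S)=2\int_0^{e_j}1_{\{2e(S)+2t>x\}}\,dt.$$
If $S\subset S'\cup S''$, then $e(S)\le2\max(e(S'),e(S''))$. Hence, for such sets not containing $j$,
$$\Delta_jf(S)\le\tfrac12\big(\Delta_j\tilde f(S')+\Delta_j\tilde f(S'')\big).$$
By Lemma 3.1 (2) this applies to $S=N_j(y_j,\xi^{(j)})$, $S'=N_j(\tilde y_j,\xi^{(j)})$ and $S''=N_j(\tilde y_j,-\xi^{(j)})$. The sets $S'$ and $S''$ have the same law. So again (3.3) is at most (3.4). The bound on the expected shortfall follows from (2.2). □

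Given $\tilde X_j=\tilde q_j$, the law of $\tilde X_l$ is symmetric about $\rho_{jl}\tilde q_j$. Thus (3.2) says that a credit on its default boundary does not move the centre of any other credit into default. In setting (G), Lemma 2.2 (3) shows that (3.2) for one shock implies (3.2) for all shocks that are smaller in the star order. Random losses given default, independent of $X$, are covered by conditioning on them.

For equal default probabilities (3.2) always holds, and the comparison problem has a complete answer.

**Corollary 3.3.** *In setting (G), let $p_1=\dots=p_m=p<1/2$.*

*(1) $D\le_{sm}\tilde D$ holds for all $m$ and $\Sigma$ if and only if $\bar\Phi(q/W)\le_{cx}\bar\Phi(\tilde q/\tilde W)$.*

*(2) For every $W$, $m$ and $\Sigma$,*
$$D^{\rm Gauss}\le_{sm}D\le_{sm}D^0,\qquad D^0_j=\beta\,1_{\{Z_j>0\}},$$
*where $\beta$ is Bernoulli$(2p)$ and independent of $Z$. The upper bound is the limit in law of the t-models as $\nu\to0$.*

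*Proof.* (1) Sufficiency follows from Theorem 3.2 and Lemma 2.2 (2). For necessity take $\Sigma=I$ and $e_j=1/m$. As $m\to\infty$, $L\to\bar\Phi(q/W)$ boundedly, and the convex order passes to the limit.

(2) A constant is smaller than $W$ in the star order, which gives the lower bound. For the upper bound, rank the credits by $Z_j$. If $D^0_j=1$, then $N_j\subset D^0$. Moreover $(Z_j\mid Z_j>0)\le_{st}(Z_j\mid D_j=1)$, since $P(W>q/y)$ is nondecreasing in $y$. So the proof of Theorem 3.2 (2) applies with $D^0$ in place of $\tilde D$.

As $\nu\to0$, the supremum of the density of $\log\chi_\nu$ tends to zero. The law of $q/W$ therefore concentrates near $0$ and $\infty$. Since $E\bar\Phi(q/W)=p$, the mass near $0$ tends to $2p$. □

Thus, for equal default probabilities, the Gaussian copula is the most optimistic of all common shock models. For pairs of credits with unequal default probabilities, this remains true under a condition that does not involve the unknown shock.

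**Proposition 3.4.** *In setting (G), suppose that $\rho_{jl}\le z_l/z_j$ for all $j\ne l$. Then, among all shocks, the Gaussian copula minimizes every pairwise joint default probability, and hence the variance of the loss.*

*Proof.* Consider a pair with $p_1\le p_2$ and correlation $\rho$, and any shock $\tilde W$. If $\tilde q_2\ge\rho\tilde q_1$, apply Theorem 3.2 (2) to the pair.

Otherwise $\rho>0$. The joint default probability is then at least $E\Psi(\tilde q_1/\tilde W)$, where
$$\Psi(t)=P(Z_1>t,\,Z_2>\rho t)=E\bar\Phi\big(t+\max(0,-\xi_2/\rho)\big).$$
For $d\ge0$, $\bar\Phi(t+d)$ is a convex function of $\bar\Phi(t)$, because $\varphi(t+d)/\varphi(t)$ is nonincreasing. Jensen's inequality gives
$$E\Psi(\tilde q_1/\tilde W)\ge\Psi(z_1)\ge P(Z_1>z_1,\,Z_2>z_2).\qquad\square$$

## 4 Examples

Both examples are in setting (G), and the lighter model is Gaussian.

**Example 4.1.** Condition (3.2) is sharp. For any $0<r<\rho<1$ we construct a pair with correlation $\rho$ and $\tilde q_2/\tilde q_1=r$ whose joint default probability is smaller than the Gaussian one.

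Let $t>1$. Let $\tilde W=t$ with probability $\epsilon$ and $\tilde W=1$ otherwise, and take $\tilde q=(t,rt)$. Put $\pi(s)=(\bar\Phi(s),\bar\Phi(rs))$, and let $H$ be the Gaussian copula with correlation $\rho$. The excess of the joint default probability over the Gaussian one is
$$(1-\epsilon)H(\pi(t))+\epsilon H(\pi(1))-H\big((1-\epsilon)\pi(t)+\epsilon\pi(1)\big). \tag{4.1}$$
We have $\nabla H(\pi(s))=(1-\bar\Phi(c_1s),\ \bar\Phi(c_2s))$, where
$$0<c_1=\frac{\rho-r}{\sqrt{1-\rho^2}}<c_2=\frac{1-\rho r}{\sqrt{1-\rho^2}}.$$
Hence the derivative of (4.1) at $\epsilon=0$ is
$$\int_1^t\Big[r\varphi(rs)\big(\bar\Phi(c_2s)-\bar\Phi(c_2t)\big)-\varphi(s)\big(\bar\Phi(c_1s)-\bar\Phi(c_1t)\big)\Big]ds.$$
As $t\to\infty$ this tends to
$$\int_1^\infty\big[r\varphi(rs)\bar\Phi(c_2s)-\varphi(s)\bar\Phi(c_1s)\big]\,ds.$$
The integrand is negative, because $\varphi(rs)\varphi(c_2s)=\varphi(s)\varphi(c_1s)$ and the Mills ratio $\bar\Phi/\varphi$ decreases. So (4.1) is negative for large $t$ and small $\epsilon>0$. □

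**Example 4.2.** The factor 2 in Theorem 3.2 (1) cannot be replaced by a number below $3/2$. This holds even if $\tilde W$ is the shock of any given t-copula.

Take one credit with $e_0=1/2$ and $p_0=u$, and $n$ credits with $e_l=1/n$ and $p_l=1/4$. Let $Z_l=rZ_0+\sqrt{1-r^2}\,\varepsilon_l$, where $0<r<1$ and the $\varepsilon_l$ are independent standard normal variables. Let $u\to0$.

In the Gaussian model, given that credit $0$ defaults, all others default with probability tending to one. So $\mathrm{ES}_u(L)\to3/2$.

In the t-model, $\tilde L>1$ requires $\tilde D_0=1$. In that case $\tilde L-1\le M-1/2$, where $M=n^{-1}\#\{l\ge1:Z_l>0\}$. By (2.2) with $x=1$,
$$\mathrm{ES}_u(\tilde L)\le1+E\big[(M-1/2)^+\mid\tilde D_0=1\big].$$
Given $\tilde D_0=1$, the density of $Z_0$ is proportional to $\varphi(y)P(\tilde W>\tilde q_0/y)$ on $y>0$. It converges in $L^1$ to the density proportional to $y^\nu\varphi(y)$. Under this limit law, $M\to1/2$ in probability as $n\to\infty$ and $r\to0$. So the ratio of the expected shortfalls can exceed any number below $3/2$.

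There is no universal bound in the other direction. Take $\Sigma=I$, $p_j=p$ and $e_j=1/m$, and let first $m\to\infty$ and then $u\to0$. The Gaussian expected shortfall tends to $p$, and that of the t-model tends to $1/2$. □

## 5 Alternative comparison for t-copulas

Theorem 3.2 compares the models credit by credit. For t-copulas we can combine the contributions of the two credits in each pair. This nearly doubles the admissible correlation when the thresholds are far apart.

Let $\Gamma_a$ have the gamma law with shape $a$ and rate one, and let $Q_a$ be its quantile function. Define $B_a$ by
$$\partial_a\log Q_a(v)=B_a(Q_a(v)).$$
For $c,\lambda,y>0$ put
$$K_{c,\lambda}h(y)=y^{-c}e^{\lambda y}\int_0^y\big(h(u)-Eh(\Gamma_c/\lambda)\big)\,u^{c-1}e^{-\lambda u}\,du .$$

**Lemma 5.1.** *(1) Let $h(u)=\mathrm{const}+\int_0^\infty(e^{-\theta u}-e^{-\theta})\mu(\theta)\,d\theta$, where $0\le\mu(\theta)\le C/\theta$. Then*
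$$K_{c,\lambda}h(y)=\int_0^\infty e^{-yr}\int_0^\infty\mu\big(r+(\lambda+r)w\big)(1+w)^{-c}\,dw\,dr. \tag{5.1}$$

*(2) $B_a$ is positive and decreasing, and $B_a(y)\le C(1+|\log y|)$ locally uniformly in $a$. The function $K_{c,\lambda}B_a(y)$ is positive and nonincreasing in $\lambda$.*

*(3) The t-shocks increase in the star order as $\nu$ decreases.*

*Proof.* (1) For $h(u)=e^{-\theta u}$ we have $Eh(\Gamma_c/\lambda)=(1+\theta/\lambda)^{-c}$. Rescaling the variable in the first term of the integral gives
$$\begin{aligned}K_{c,\lambda}h(y)&=y^{-c}e^{\lambda y}(1+\theta/\lambda)^{-c}\int_y^{y(1+\theta/\lambda)}u^{c-1}e^{-\lambda u}\,du\\&=(\lambda+\theta)^{-c}\int_0^\theta e^{-yr}(\lambda+r)^{c-1}\,dr.\end{aligned}$$
Integrate against $\mu(\theta)\,d\theta$ and substitute $\theta=r+(\lambda+r)w$. Fubini's theorem applies because $\int_0^\infty|e^{-\theta u}-e^{-\theta}|\,d\theta/\theta=|\log u|$.

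(2) Differentiating $P(\Gamma_a\le Q_a(v))=v$ in $a$ gives $B_a=K_{a,1}(-\log)$. The function $-\log$ corresponds to $\mu(\theta)=1/\theta$. By (5.1),
$$B_a(y)=\int_0^\infty e^{-yr}\mu_a(r)\,dr,\qquad \mu_a(r)=\int_0^\infty\frac{(1+w)^{-a}}{r+(1+r)w}\,dw.$$
The function $\mu_a$ is positive and decreasing. It is bounded by $1/(ar)$ and by $\log(1+1/r)+1/a$. This gives the claims about $B_a$. The last claim follows from (5.1) with $\mu=\mu_a$, since $\mu_a$ decreases.

(3) Up to scale the shock is $\Gamma_a^{-1/2}$, with $a=\nu/2$. For $a'<a$, the logarithm of the ratio of the quantile functions at $v$ is, up to a constant,
$$\tfrac12\int_{a'}^aB_b(Q_b(1-v))\,db.$$
This increases in $v$. □

Part (3) also follows from the ordering of gamma distributions by van Zwet [23]. Let $D^\nu$ be the default vector of the t-model, with $\nu=\infty$ standing for the Gaussian model.

**Theorem 5.2.** *(1) Let $\nu_0>0$, and let $q_j$ be the upper $p_j$-quantile of the $t_{\nu_0}$ distribution, where $p_j<1/2$. If*
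$$\rho_{jl}\le\frac{2q_jq_l}{q_j^2+q_l^2}\qquad\text{for all }j\ne l, \tag{5.2}$$
*then $D^{\nu}\le_{sm}D^{\nu'}$ whenever $\nu_0\le\nu'\le\nu\le\infty$.*

*(2) The bound (5.2) is asymptotically exact as $\nu_0\to\infty$. If $\rho_{12}>2z_1z_2/(z_1^2+z_2^2)$, then for all large finite $\nu$ the joint default probability of credits 1 and 2 is smaller than the Gaussian one.*

*Proof.* (1) By Lemmas 5.1 (3) and 2.2 (3), condition (5.2) also holds with the quantiles of any $\nu\ge\nu_0$. We may assume that $\Sigma$ is nonsingular, by passing to $(1-\epsilon)\Sigma+\epsilon I$. We may also assume $\nu<\infty$, by taking a limit.

Let $f$ be supermodular, and put $G(t)=Ef(\{j:Z_j>t_j\})$. This function is smooth, and
$$\partial_jG(t)=-\varphi(t_j)\,\eta_j(t),\qquad \eta_j(t)=E\,\Delta_jf\big(\{l\ne j:\xi_l>t_l-\rho_{jl}t_j\}\big).$$
For $l\ne j$, the derivative $w_{jl}=\partial_j\partial_lG$ is the density of $(Z_j,Z_l)$ times a conditional mean of $\Delta_j\Delta_lf$. So it is symmetric in $j,l$ and nonnegative (compare Plackett [16]). Since $\eta_j$ depends only on the differences $t_l-\rho_{jl}t_j$, we have for $x\in\mathbb R^m$
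$$\frac{d}{ds}\eta_j(sx)=-\frac1{\varphi(sx_j)}\sum_{l\ne j}(x_l-\rho_{jl}x_j)\,w_{jl}(sx). \tag{5.3}$$

Put $a=\nu/2$, and let $x_j=x_j(a)$ be the $t_\nu$-quantile divided by $\sqrt\nu$. Then
$$Ef(D^\nu)=\int_0^1G(T(v))\,dv,\qquad T_j(v)=x_j\sqrt{2Q_a(v)}.$$
Write $y=Q_a(v)$. We have $\partial_aT_j=\frac12T_j(B_a(y)-b_j)$, where $b_j=-2\partial_a\log x_j$. By Lemma 5.1 (2), $\varphi(T_j)T_jB_a(y)$ is bounded, locally uniformly in $a$. This justifies differentiation under the integrals, and it gives the differentiability of $x_j(a)$ by the implicit function theorem.

With $c=a+1/2$ and $\lambda_j=1+x_j^2$,
$$\varphi(T_j)T_j\,dv=\frac{x_j}{\sqrt\pi\,\Gamma(a)}\,y^{c-1}e^{-\lambda_jy}\,dy.$$
Differentiating $\int_0^1\bar\Phi(T_j)\,dv=p_j$ therefore shows that $b_j=EB_a(\Gamma_c/\lambda_j)$. Putting $K_j=K_{c,\lambda_j}B_a$, we obtain
$$\partial_aEf(D^\nu)=-\frac1{2\sqrt\pi\,\Gamma(a)}\sum_jx_j\int_0^\infty\eta_j\big(x\sqrt{2y}\big)\,d\big[y^ce^{-\lambda_jy}K_j(y)\big].$$

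The function in brackets vanishes at $0$ and $\infty$, and $\eta_j$ is bounded. We integrate by parts and use (5.3) with $s=\sqrt{2y}$. Since $e^{-\lambda_jy}/\varphi(sx_j)=\sqrt{2\pi}\,e^{-y}$ does not depend on $j$,
$$\partial_aEf(D^\nu)=-\frac1{\sqrt2\,\Gamma(a)}\int_0^\infty y^ce^{-y}\sum_{j<l}w_{jl}(sx)\,\kappa_{jl}(y)\,ds,$$
where
$$\kappa_{jl}=x_jK_j\,(x_l-\rho_{jl}x_j)+x_lK_l\,(x_j-\rho_{jl}x_l).$$
Suppose, without loss of generality, that $x_j\ge x_l$. Then $0<K_j\le K_l$ by Lemma 5.1 (2), and
$$\kappa_{jl}=K_j\big(2x_jx_l-\rho_{jl}(x_j^2+x_l^2)\big)+(K_l-K_j)\,x_l\,(x_j-\rho_{jl}x_l)\ge0$$
by (5.2). So $Ef(D^\nu)$ is nonincreasing in $\nu$.

(2) Let $G(t)=P(Z_1>t_1,Z_2>t_2)$. Write the random thresholds as
$$T_j=(z_j+\delta_j)(1+\zeta),\qquad \zeta=\chi_\nu/E\chi_\nu-1.$$
As $\nu\to\infty$ we have $\delta_j\to0$, $\sigma^2=E\zeta^2\to0$ and $E|\zeta|^3=O(\sigma^3)$. A Taylor expansion of $E\bar\Phi(T_j)=p_j$ gives $\delta_j=\sigma^2z_j^3/2+o(\sigma^2)$.

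The function $G$ has bounded third derivatives and satisfies $\partial_j^2G=-t_j\partial_jG-\rho_{12}w_{12}$. Hence
$$EG(T)-G(z)=\tfrac12\sigma^2\,w_{12}(z)\big(2z_1z_2-\rho_{12}(z_1^2+z_2^2)\big)+o(\sigma^2),$$
where $w_{12}(z)>0$. □

## 6 Application to credit risk

We work in setting (G). The method of [12] estimates only $\Sigma$ and $\alpha$, so we first ask whether these two parameters determine the risk. In a large portfolio the loss depends on joint defaults of all orders. Pairwise tail dependence coefficients therefore do not settle the question.

For a vector $t$ of thresholds, put $L(t)=\sum_je_j1_{\{Z_j>t_j\}}$ and $G_x(t)=E(L(t)-x)^+$. We use the Gaussian isoperimetric inequality (Borell [7]): if a Borel set has standard Gaussian measure $\gamma$, then its $t_0$-neighbourhood has measure at least $\Phi(\Phi^{-1}(\gamma)+t_0)$.

**Lemma 6.1.** *For every $K\ge1$ there is $t_0>0$, depending only on $K$, such that $G_x(t)\ge K\,G_x(2t)$ for all $m$, $\Sigma$, exposures and $x\ge0$, whenever $\min_jt_j\ge t_0$.*

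*Proof.* Put $\gamma_0=1/(2K)$. Choose $t_0\ge|\Phi^{-1}(\gamma_0)|$ such that $\bar\Phi(s)\ge3K\bar\Phi(2s)$ for all $s\ge t_0$. Let $M=EL(2t)$. We may assume $M>0$.

If $x<2KM$, then
$$G_x(t)\ge EL(t)-2KM\ge KM\ge K\,G_x(2t).$$

Let $x\ge2KM$ and $y\ge x$. Then $\gamma=P(L(2t)>y)\le\gamma_0$ by Markov's inequality. The $a_j$ are unit vectors, so the $t_0$-neighbourhood of $\{L(2t)>y\}$ in $\mathbb R^k$ lies in $\{L(t)>y\}$. The ratio $\Phi(w+t_0)/\Phi(w)$ is nonincreasing in $w$. Hence
$$P(L(t)>y)\ge\Phi(\Phi^{-1}(\gamma)+t_0)\ge\gamma\,\frac{\Phi(\Phi^{-1}(\gamma_0)+t_0)}{\gamma_0}\ge K\gamma.$$
Integrate over $y\ge x$. □

**Theorem 6.2.** *In setting (G), let $\alpha>0$, and let $\tilde L$ be the loss under the t-copula with $\alpha$ degrees of freedom. For a shock $W$, the following statements are equivalent.*

*(1) $P(W>w)\sim c\,w^{-\alpha}$ as $w\to\infty$, for some $c\in(0,\infty)$.*

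*(2) For every $\epsilon>0$ there is $p_*>0$ such that*
$$(1+\epsilon)^{-1}E(\tilde L-x)^+\le E(L-x)^+\le(1+\epsilon)E(\tilde L-x)^+$$
*for all $m$, $\Sigma$, exposures, $x\ge0$ and default probabilities $p_1,\dots,p_m\le p_*$.*

*The inequalities in (2) imply the same inequalities for $\mathrm{ES}_u$, for every $u\in(0,1)$.*

*Proof.* (1) ⇒ (2). The t-shock also satisfies (1), and we scale both shocks so that $c=1$. Let $F(s)=P(W>1/s)$. Then $F(s)/s^\alpha$ is bounded on $(0,\infty)$ and tends to one as $s\to0$.

The function $s\mapsto G_x(sq)$ is continuous and nonincreasing, and it tends to zero at infinity. Let $\mu$ be the measure with $\mu((s,\infty))=G_x(sq)$. Then
$$E(L-x)^+=\int F\,d\mu.$$
We compare this with
$$I(q)=\int s^\alpha\,\mu(ds)=\int_0^\infty G_x(sq)\,\alpha s^{\alpha-1}\,ds.$$

Take $t_0$ from Lemma 6.1 with $K=2^{\alpha+1}$, and put $s_1=t_0/\min_jq_j$. For $n\ge0$,
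$$\int_{2^ns_1}^\infty s^\alpha\,\mu(ds)\le\sum_{i\ge n}(2^{i+1}s_1)^\alpha G_x(2^is_1q)\le2^{\alpha+1-n}s_1^\alpha G_x(s_1q)\le2^{\alpha+1-n}I(q).$$
Consequently, with $C$ depending only on $W$ and $\alpha$,
$$|E(L-x)^+-I(q)|\le\Big(\sup_{s\le2^ns_1}|F(s)s^{-\alpha}-1|+C2^{-n}\Big)I(q).$$
As $p_*\to0$ we have $s_1\to0$ uniformly over portfolios. Choosing first $n$ large and then $p_*$ small shows that $E(L-x)^+=(1+o(1))I(q)$ uniformly. Likewise $E(\tilde L-x)^+=(1+o(1))I(\tilde q)$.

The case $m=1$, $x=0$ gives $p_j\sim q_j^{-\alpha}E(Z_1^+)^\alpha$, and the same holds for $\tilde q_j$. So $q_j/\tilde q_j\to1$ uniformly in $j$. The functional $I$ is nonincreasing in each threshold and homogeneous of degree $-\alpha$. Hence $I(q)=(1+o(1))I(\tilde q)$ uniformly, which proves (2).

(2) ⇒ (1). Fix $\epsilon$. Take $\Sigma=I$, $e_j=1/m$, a common default probability $p\le p_*$ and $x=\bar\Phi(b)$. Let $m\to\infty$. By (2.3), the stop-loss premium of $L$ tends to $\int_0^b\varphi(y)F(y/q)\,dy$. The corresponding limit for $\tilde L$ is asymptotic to a positive multiple of $b^{\alpha+1}$ as $b\to0$.

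Hence the lower and upper limits of $s^{-\alpha-1}\int_0^sF$ as $s\to0$ are positive and finite, and their ratio is at most $(1+\epsilon)^2$. Since $\epsilon$ is arbitrary, the limit exists. The monotone density theorem (Bingham et al. [5], Section 1.7) gives $F(s)\sim cs^\alpha$.

The last assertion follows from (2.2). □

In particular, regular variation alone is not enough for (2). The slowly varying factor of the tail must converge to a positive constant.

Estimates of the tail index are often imprecise, as the simulations in [12] show. The comparison theorems turn confidence bounds for the parameters into bounds for the risk. They also show that pairwise calibration errors control all stop-loss premiums.

**Corollary 6.3.** *(1) Let $L$ be the loss in a t-model with parameters $(\Sigma,\nu)$ and default probabilities below $1/2$. Let $L^+$ be the loss with parameters $(\Sigma^+,\nu_0)$, where $\Sigma^+\ge\Sigma$ entrywise and $\nu_0\le\nu$. Then $\mathrm{ES}_u(L)\le2\,\mathrm{ES}_u(L^+)$. If $(\Sigma^+,\nu_0)$ satisfies (5.2), then $\mathrm{ES}_u(L)\le\mathrm{ES}_u(L^+)$.*

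*(2) Whenever $D\le_{sm}\tilde D$, for all $x$,*
$$0\le E(\tilde L-x)^+-E(L-x)^+\le\Big(\sum_{j<l}e_je_l\big(E\tilde D_j\tilde D_l-ED_jD_l\big)\Big)^{1/2}.$$

*Proof.* (1) Normal vectors with fixed marginals increase in the supermodular order with their correlations [15]. Apply this conditionally on $W$ to pass from $\Sigma$ to $\Sigma^+$. Then apply Theorem 3.2 (1) or Theorem 5.2.

(2) As a function of $x\in\mathbb R$, the difference is nonnegative and 1-Lipschitz. So its integral is at least the square of its maximum. The integral equals $(E\tilde L^2-EL^2)/2$, which is the sum in brackets. □

**Example 6.4.** Let all default probabilities lie between 0.1% and 5%. Table 1 gives correlation bounds that guarantee (3.2) and (5.2).

| $\nu_0$ | 0.1% threshold | 5% threshold | bound for (3.2) | bound for (5.2) |
|---|---|---|---|---|
| 3 | 10.215 | 2.353 | 0.23 | 0.43 |
| 4 | 7.173 | 2.132 | 0.29 | 0.54 |
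| 10 | 4.144 | 1.812 | 0.43 | 0.73 |
| $\infty$ | 3.090 | 1.645 | 0.53 | 0.82 |

*Table 1: Admissible asset correlations, rounded down.*

The tail index estimated in [12] for German stock indices is 4.05. Suppose that all asset correlations are at most 0.43. Then every stop-loss premium and every expected shortfall is nonincreasing in $\nu$ on $[3,\infty]$. This holds for any number of credits, any exposures and any factor structure. □

## 7 Conclusions

We have compared elliptical default models with the same correlations and the same default probabilities, all below $1/2$.

(1) A scale variable that is heavier in the star order increases the default indicators in the supermodular order under the sharp condition (3.2). For t-copulas the weaker condition (5.2) suffices. For equal default probabilities no condition is needed.

(2) Without a condition, a heavier scale variable can lower the expected shortfall, but never by more than one half. The best constant in Theorem 3.2 (1) lies in $[3/2,2]$. We have not determined it.

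(3) For common shocks with asymptotically Pareto tails, the correlations and the tail index determine all stop-loss premiums and expected shortfalls up to a relative error. This error vanishes with the largest default probability, uniformly over portfolios.

(4) Condition (3.2) involves the heavier model. Proposition 3.4 replaces it by a condition on the Gaussian thresholds, but only for pairwise default probabilities and the variance. We do not know whether that condition gives the full supermodular order for every shock.
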